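# Estimating Incentive Effects and Worker Welfare with a Hidden Risk Index and Unrestricted Hidden Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform assigns incentive contracts at random and records one outcome per worker. Effort is hidden, as are each worker's risk aversion, actions, and costs. We assume that costs are additive and that utility of pay belongs to a known analytic one-parameter family. Actions and costs are otherwise unrestricted and may depend on the parameter in any way. We impose three conditions:

- Inverse marginal utilities form an extended Chebyshev system, as they do under constant absolute or relative risk aversion.
- The contracts fill a connected open set without tied payments.
- The average response is constant on some ball in that set.

The data then identify each risk class's contribution to incentive effects and to worker rents, measured from that ball. For a fixed number of outcomes and a contract density bounded above and below, a linear program estimates analytically weighted averages of these quantities at a polynomial rate on compact subsets. The Chebyshev condition is nearly necessary: when its weak form fails, there is a contract set on which no estimator has a polynomial rate. If payments may be lotteries over finitely many prizes, a connected open design with a flat region gives identification with no parametric restriction on utility.

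## 1. Introduction

A randomized experiment shows how average output responds to a contract. It does not directly show which workers respond, how much they gain, or what would happen under a higher wage floor. In the moral-hazard model of Holmström (1979) and Grossman and Hart (1983), all three answers depend on risk aversion, which varies across workers and is not observed.

Kaynar and Siddiq (2023) estimate this model from data on contracts and outcomes. Their workers are risk neutral, have known costs, and are either identical or of observed types. Their conclusion names risk aversion, unobserved heterogeneity, and worker welfare as open directions.

These directions are hardest in combination. A worker who ignores a bonus may have a high cost, a poor technology, or a rapidly declining marginal utility. The three traits may be correlated, and each worker supplies a single categorical observation.

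We show that risk aversion can nonetheless be separated from the rest. Utility is described by a scalar *risk index* within a known analytic family. Actions, costs, and their dependence on the index are unrestricted. There are four results.

1. **Identification.** Suppose the family satisfies a Chebyshev condition, the contracts fill a connected open set without ties, and the average response is flat on some ball. Then incentive effects and rents are identified for every risk class (Theorem 1). With concave utility, a suitable design also identifies the effect of raising all payments beyond the experimental range (Corollary 1).
2. **Estimation.** Under the same conditions, averages with analytic weights depend on the observed response in a Hölder-continuous way (Theorem 2). A linear program estimates them at a polynomial rate when the contract density is bounded above and below (Theorem 3).
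3. **Necessity.** The Chebyshev condition limits the number of zeros of certain functions. If the same limit fails for sign changes, polynomial rates are impossible on some contract set (Theorem 4).
4. **Lotteries.** With lottery payments over finitely many prizes, a connected open design with a flat region identifies effects and rents without any parametric family (Theorem 5).

The argument begins with an invariance. Adding the same amount of *utility* to every outcome leaves a worker's choice unchanged. Each risk class therefore has its own direction in contract space along which its behavior is constant. Together with the observed average, these invariances form an elliptic system of differential equations with infinitely many unknowns. Any difference between two populations that fit the data is then analytic after weighting, however irregular the individual responses are. Incentive compatibility forces this difference to vanish on the flat region, and so it vanishes everywhere.

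The results have limits. The number of outcomes is fixed, and the exponent in the rate is not explicit and may be small. We identify the total response of a risk class, but not its size or its members' individual technologies. We report no numerical experiments.

Section 2 treats identification, Section 3 estimation, and Section 4 the role of the assumptions. Section 5 concludes. Proofs appear in the electronic companion.

### 1.1. Related Literature

Perrigne and Vuong (2011) and Gayle and Miller (2015) study identification in contracting models where observed contracts are optimal. Georgiadis and Powell (2022) evaluate contract changes from A/B tests given the agent's utility. Sinander (2023) recovers one agent's utility and costs from that agent's ranking of contracts. The idea that income effects on labor supply reveal risk aversion is due to Chetty (2006). Heterogeneous risk preferences have been identified from insurance data (Aryal et al. 2015) and, under one-dimensional heterogeneity with single crossing, from betting data (Chiappori et al. 2019).

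The closest economic work is by Allen and Rehbeck (2019, 2020), whose aggregation of additive heterogeneity into a convex function we use. Their 2020 paper identifies random coefficients from mean choices on a bounded support. It assumes that the coefficients are independent of the additive disturbance, which here would make risk aversion independent of technology. Gautier and Kitamura (2013) allow dependence in linear binary choice with large support, and Gaillac and Gautier (2021) study linear indices with limited support. Our lottery argument adapts the moment method of Fox et al. (2012) and Allen and Rehbeck (2020).

With two outcomes, our uniqueness statement is closely related to support theorems for analytic Radon transforms (Boman and Quinto 1987, Mazzucchelli et al. 2023). Those theorems use the Bolker condition, under which each singularity in the data has a single source. With three or more outcomes, several risk classes can produce a singularity at the same point and in the same direction. The new step here is a division lemma that separates them (Lemma EC.3).

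From that lemma we follow Hörmander's (1983, Theorem 8.6.1) proof of analytic elliptic regularity, and propagate smallness in the manner of John (1960). The estimator combines the inequalities of Afriat (1967) with a grid of types, as in Fox et al. (2011).

### 1.2. Notation

We write $e_j$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $Q(x,\rho)$ for the cube with center $x$ and half-side $\rho$. For a ball $B$, the concentric ball of twice the radius is $2B$, and $\operatorname{avg}_B$ is the Lebesgue average. Constants $C$ may change from line to line. They may depend on the dimension, the utility family, and the sets and density bounds in the statement at hand, but never on the population.

## 2. Identification

We describe the model (Section 2.1), define the quantities of interest (Section 2.2), and state the main results (Section 2.3).

### 2.1. Principal-Agent Model and Contract Data

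There are $d\ge2$ outcomes. A contract $r\in T^d$ pays $r_j$ after outcome $j$, where $T$ is an open interval.

A worker has a risk index $\alpha$ in a compact interval $I$ of positive length. The worker also has a *technology* $A$, a nonempty compact set of actions $(\pi,c)$. Here $\pi$ is a distribution over outcomes and $c$ is a cost, with the least cost normalized to zero. The worker obtains

$$U(r)=\max_{(\pi,c)\in A}\Big\{\sum_j\pi_ju_\alpha(r_j)-c\Big\}=V(u_\alpha(r)),\tag{1}$$

where $V(x)=\max_A(\pi\cdot x-c)$ and $u_\alpha$ acts coordinatewise. The family $u_\alpha(t)$ is known, is real analytic on a neighborhood of $I\times T$, and has $u_\alpha'(t)>0$.

The function $V$ is convex. Hence the chosen distribution is $g(r)=\nabla V(u_\alpha(r))$ for almost every $r$, however ties are broken.

A *population* $\mu$ is any Borel probability distribution of $(\alpha,A)$, with the Hausdorff metric on technologies. The data are $n$ independent pairs $(r^i,y^i)$. Each contract $r^i$ is drawn from a positive density on a set $\Omega$, independently of the worker, and $y^i$ is the indicator vector of the outcome. The data thus reveal

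$$P_\mu(r)=\mathbb E_\mu[g(r)],\qquad r\in\Omega .$$

**Assumption 1 (Contracts).** *The set $\Omega$ is bounded, open, and connected, with closure in $T^d$. Each contract in $\Omega$ has pairwise distinct payments. A reference ball $B$ is fixed, with the closure of $2B$ contained in $\Omega$.*

Openness requires every payment to vary, including the lowest. The variation may be arbitrarily small.

### 2.2. Incentive Effects and Rents

For each worker, let $\bar\pi=\operatorname{avg}_Bg$ and define the *rent*

$$s(r)=\operatorname*{avg}_{r'\in B}\big[U(r)-U(r')-g(r')\cdot(u_\alpha(r)-u_\alpha(r'))\big]\ \ge0 .$$

This is the worker's gain at $r$ from acting optimally instead of keeping the action chosen on $B$. If nobody works on $B$, it is the surplus from working. For a weight $\phi$ on $I$, put

$$F^\phi_\mu(r)=\mathbb E_\mu[\phi(\alpha)(g(r)-\bar\pi)],\qquad S^\phi_\mu(r)=\mathbb E_\mu[\phi(\alpha)s(r)].$$

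An indicator weight gives the contribution of one risk class to incentive effects and rents. A positive weight makes $S^\phi_\mu$ a utilitarian welfare measure. Only $F^1_\mu$ is directly observable.

### 2.3. Identification and Stability

Let $k(\alpha,t)=1/u_\alpha'(t)$, the money needed to deliver a marginal unit of utility.

**Assumption 2 (Chebyshev Condition).** *For $\ell\le d$ and distinct $t_1,\dots,t_\ell\in T$, every nontrivial real linear combination of $k(\cdot,t_1),\dots,k(\cdot,t_\ell)$ has at most $\ell-1$ zeros in $I$, counted with multiplicity.*

These functions then form an extended Chebyshev system (Karlin and Studden 1966). For $\ell=2$, the condition is a strict form of the Arrow–Pratt ordering.

Constant absolute risk aversion gives $k=e^{\alpha t}$, and constant relative risk aversion gives $k=t^\alpha$ for $t>0$. Both satisfy the condition for every $d$, by Rolle's theorem. So does quadratic utility, where $k=1/(1-\alpha t)$ for $t>0$ and $\alpha t<1$, as one sees by clearing denominators.

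**Assumption 3 (Flat Region).** *The function $P_\mu$ is almost everywhere constant on $2B$.*

This assumption concerns observables only. With finitely many types and actions, as in Kaynar and Siddiq (2023), every $\Omega$ contains such a ball. It also holds for nearly constant contracts whenever each worker has a default action and all other actions cost at least some common $c_0>0$ more.

**Theorem 1 (Identification).** *Let Assumptions 1 and 2 hold, and let $\mu$ satisfy Assumption 3. A population $\mu'$ has $P_{\mu'}=P_\mu$ almost everywhere on $\Omega$ if and only if*

1. *$P_{\mu'}$ and $P_\mu$ have the same average on $B$, and*
2. *$S^\phi_{\mu'}=S^\phi_\mu$ on $\Omega$ for every bounded Borel $\phi$.*

*In that case, $F^\phi_{\mu'}=F^\phi_\mu$ almost everywhere on $\Omega$ for every such $\phi$.*

Theorem 1 describes the identified set exactly. Effects and rents are determined just as they would be if each worker's risk index were recorded.

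The theorem also reaches contracts that were never offered. Let $\Omega^*$ be the set of $r\in T^d$ such that, for each $\alpha\in I$, some $r'\in\Omega$ has $u_\alpha(r)-u_\alpha(r')\in\mathbb R\mathbf 1$.

**Corollary 1.** *Under the assumptions of Theorem 1, the data identify $S^\phi_\mu$ on $\Omega^*$, and $P_\mu$ and $F^\phi_\mu$ almost everywhere on $\Omega^*$. Suppose also that every $u_\alpha$ is concave and*

$$\Omega=\{r:\ t_0<r_1<t_1,\ \ r_1<r_2<\dots<r_d<r_1+b\}.$$

*Then $\Omega^*$ contains every $r+t\mathbf 1\in T^d$ with $r\in\Omega$ and $t>0$.*

In this design, slight variation in the guaranteed payment identifies the consequences of a large increase in it.

For estimation we need a quantitative statement. Measure the departure from Assumption 3 by $\delta(\mu)=\min_{p\in\mathbb R^d}\int_{2B}|P_\mu-p|$. For compact $K\subset\Omega$, let

$$\mathcal D^\phi_K(\mu,\mu')=\sup_K|S^\phi_\mu-S^\phi_{\mu'}|+\int_K|F^\phi_\mu-F^\phi_{\mu'}| .$$

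**Theorem 2 (Stability).** *Let Assumptions 1 and 2 hold. Fix a compact $K\subset\Omega$ and a complex neighborhood $\mathcal O$ of $I$. There are $C$ and $\theta\in(0,1]$ such that*

$$\mathcal D^\phi_K(\mu,\mu')\le C\Big(\int_\Omega|P_\mu-P_{\mu'}|+\delta(\mu)\Big)^{\theta}\tag{2}$$

*for all populations $\mu,\mu'$ and all $\phi$ holomorphic on $\mathcal O$ with $|\phi|\le1$.*

The bound places no limit on the number of actions or types, and it requires no smoothness of $P_\mu$. It also covers a reference region that is only approximately flat.

## 3. Linear Programming Estimator

Workers who share a risk index aggregate into one convex function. We can therefore fit a population without assigning actions or types to observations.

Set $h=n^{-1/(2d+2)}$, with $n$ large. Partition $\Omega$ into cells $Q$ using a grid of side $h^2$, and choose a point $x_Q$ in each cell. Let $\mathcal X$ consist of the points $x_Q$ and $x_Q+he_j$. Let $\alpha_1,\dots,\alpha_L$ be a grid of mesh $h^2$ in $I$.

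The variables are class masses $\nu_l$, together with utilities $U_{lx}$ and outcome vectors $p_{lx}$ for $x\in\mathcal X$. The estimator solves

$$
\begin{aligned}
\text{minimize}\quad&\frac1n\sum_Q\sum_j\Big|\sum_{i:\,r^i\in Q}(\Gamma_{Qj}-y^i_j)\Big|\\
\text{subject to}\quad&\Gamma_{Qj}=\sum_l\frac{U_{l,x_Q+he_j}-U_{l,x_Q}}{u_{\alpha_l}(x_{Qj}+h)-u_{\alpha_l}(x_{Qj})},\\
&U_{lx'}\ge U_{lx}+p_{lx}\cdot(u_{\alpha_l}(x')-u_{\alpha_l}(x)),\qquad x,x'\in\mathcal X,\\
&p_{lx}\ge0,\qquad \mathbf 1\cdot p_{lx}=\nu_l,\qquad \textstyle\sum_l\nu_l=1 .
\end{aligned}\tag{3}
$$

This is a linear program with $O(n^2)$ constraints. A solution defines a population $\hat\mu_n$. For each $\nu_l>0$, it has a type of mass $\nu_l$ and index $\alpha_l$, whose actions (before normalizing costs) are

$$\big(p_{lx},\ p_{lx}\cdot u_{\alpha_l}(x)-U_{lx}\big)/\nu_l,\qquad x\in\mathcal X .$$

**Theorem 3.** *Let Assumptions 1–3 hold, and let the contract density be bounded above and away from zero on $\Omega$. With $K,\mathcal O,\phi,\theta$ as in Theorem 2,*

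$$\mathbb E\,\mathcal D^\phi_K(\mu,\hat\mu_n)\le Cn^{-\theta/(2d+2)},$$

*uniformly over populations satisfying Assumption 3.*

The estimator needs neither the costs nor the number of actions or types.

## 4. Necessity and Lottery Contracts

We examine the Chebyshev condition (Section 4.1) and the other restrictions (Section 4.2). We then show what lotteries add (Section 4.3).

### 4.1. The Chebyshev Condition

**Theorem 4.** *Suppose that, for some $\ell\le d$ and distinct $t_1,\dots,t_\ell\in T$, a linear combination of the $k(\cdot,t_j)$ changes sign at least $\ell$ times on $I$. Then there are $\Omega,B$ satisfying Assumption 1, a compact $K\subset\Omega$, and a polynomial $\phi$ such that, for every $\theta>0$:*

1. *No constant $C$ makes (2) hold for all pairs of populations satisfying Assumption 3.*
2. *With contracts uniform on $\Omega$, no estimator of $S^\phi_\mu$ has expected sup-norm error $O(n^{-\theta})$ on $K$ uniformly over those populations.*

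Having at most $\ell-1$ zeros is thus sufficient for polynomial rates on every admissible contract set, and having at most $\ell-1$ sign changes is necessary. We do not settle the borderline cases between the two.

The case $\ell=2$ already rules out any family containing an analytic curve along which $u'(t_1)/u'(t_2)$ is not monotone. One such family is constant relative risk aversion with both the coefficient and background wealth unobserved.

### 4.2. Exact Failures of Identification

**Proposition 1.** *In each case below, two populations have the same observed response but differ as stated.*

1. *Assumption 2 holds and the response has a flat region, but $r_1$ is held fixed. Class effects differ.*
2. *Assumptions 1 and 2 hold with quadratic utility, but there is no flat region. Class effects differ.*
3. *Assumptions 1 and 3 hold, but utility ranges over a two-parameter family of concave cubics. Average rents $S^1$ differ, although the responses agree at every contract.*

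The first case bears on experimental design. Kaynar and Siddiq (2023) fix the lowest payment at zero, which loses nothing under risk neutrality. When risk aversion is heterogeneous, varying that payment can be essential.

### 4.3. Lottery Contracts

Fix prizes $t_0<\dots<t_M$. A *lottery contract* is a matrix $L$, where $L_{jm}$ is the probability of prize $t_m$ after outcome $j$, for $1\le m\le M$. Prize $t_0$ receives the remaining probability.

A worker now has any increasing utility, normalized by $u(t_0)=0$ and $u(t_M)=1$. Write $v=(u(t_1),\dots,u(t_M))$. The earlier definitions apply with $Lv$ in place of $u_\alpha(r)$ and weights $\phi(v)$. A population is any joint distribution of $(v,A)$.

**Theorem 5.** *Let $\Omega$ be a connected open set of lottery contracts containing the closure of a ball $2B$ on which $P_\mu$ is almost everywhere constant. If $P_{\mu'}=P_\mu$ almost everywhere on $\Omega$, then for every bounded Borel $\phi$, we have $S^\phi_{\mu'}=S^\phi_\mu$ on $\Omega$ and $F^\phi_{\mu'}=F^\phi_\mu$ almost everywhere on $\Omega$.*

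## 5. Conclusion

Under Assumptions 1–3, one outcome per worker separates a hidden risk index from arbitrary hidden differences in technology. Analytically weighted effects and rents can then be estimated by linear programming. A second preference parameter can destroy identification under deterministic pay, and lotteries restore it when a flat region is present.

The best exponent in Theorem 3 remains open, as does the choice of contracts that maximizes it. It would also be useful to know what survives when the utility family is smooth but not analytic.

---

# Electronic Companion

Section EC.1 contains four lemmas. Sections EC.2, EC.3, and EC.4 prove the results of Sections 2, 3, and 4. We abbreviate $k_j=k(\alpha,r_j)$.

## EC.1. Supporting Lemmas

For small $h>0$, define a worker's difference quotient

$$\gamma_j(r)=\frac{U(r+he_j)-U(r)}{u_\alpha(r_j+h)-u_\alpha(r_j)} .$$

**Lemma EC.1.** *The following hold uniformly over workers and populations, with (i) and (ii) on any compact box in $T^d$.*

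*(i) The rent $s$ is bounded and Lipschitz, and $k_j\partial_js=g_j-\bar\pi_j$ almost everywhere.*

*(ii) We have $0\le\gamma_j\le1$ and $\int|\gamma_j-g_j|\le Ch$. For a fixed technology, $\gamma_j$ is $(C/h)$-Lipschitz in $(\alpha,r)$.*

*(iii) We have $\int_B\mathbb E_\mu s\le C\,\mathbb E_\mu\int_B|g-\bar\pi|\le C\delta(\mu)$.*

*Proof.* (i) The function $V$ is 1-Lipschitz in the sup norm, which bounds $s$. The remaining claims follow because $s$ differs from $U-\bar\pi\cdot u_\alpha(r)$ by a constant.

(ii) The slopes of $V$ lie in $[0,1]$, and convexity gives $g_j(r)\le\gamma_j(r)\le g_j(r+he_j)$ almost everywhere. The integral of $g_j(r+he_j)-g_j(r)$ over a box telescopes to at most $Ch$. The numerator and denominator of $\gamma_j$ are $C$-Lipschitz, and the denominator is at least $h/C$.

(iii) By convexity,

$$s(r)\le\operatorname*{avg}_{r'\in B}\,(g(r)-g(r'))\cdot(u_\alpha(r)-u_\alpha(r')),$$

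which gives the first inequality.

For the second, fix a smooth $\chi\ge0$ supported in $2B$ and equal to one on $B$. If $V$ is smooth, then $\partial_lg_j=V_{jl}\,u_\alpha'(r_l)$ with $(V_{jl})$ positive semidefinite. Hence $|Dg|\le C\operatorname{div}g$, and the Poincaré inequality gives

$$\int_B|g-\bar\pi|\le C\int\chi\operatorname{div}g=-C\int\nabla\chi\cdot g .$$

The inequality between the outer terms extends to every $V$ by mollification and bounded convergence. Now take expectations, and use $\int\nabla\chi\cdot p=0$ for any constant vector $p$. ∎

**Lemma EC.2.** *If $p$ is a polynomial of total degree at most $N$, then for complex $z$ with $|z-x|_\infty\le2\rho$,*

$$|p(z)|\le C\,12^N\big(\operatorname{avg}_{Q(x,\rho)}|p|^2\big)^{1/2}.$$

*Proof.* Rescale to $x=0$ and $\rho=1$, and expand in products of orthonormal Legendre polynomials. By Laplace's integral formula, the univariate one of degree $m$ is at most $\sqrt{2m+1}\,(2+\sqrt5)^m\le8^m$ in modulus on $|z|\le2$. There are at most $2^{N+d}$ products. Apply the Cauchy–Schwarz inequality. ∎

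The next lemma is the only place where Assumption 2 is used. For a complex neighborhood $\mathcal U$ of $I$, let $H(\mathcal U)$ be the Banach space of bounded holomorphic functions on $\mathcal U$.

**Lemma EC.3 (Division).** *Let Assumptions 1 and 2 hold, and let $K'\subset\Omega$ be compact. There are $\rho_0>0$ and $C$ with the following property. For each $x\in K'$ and unit $\zeta\in\mathbb R^d$, there are a neighborhood $\mathcal U\subset\mathcal O$ of $I$ and linear maps*

$$H(\mathcal U)\ni v\mapsto(q,b)\in H(\mathcal U)\times\mathbb C^d,$$

*indexed by complex $r$ with $|r-x|_\infty<3\rho_0$, such that*

$$\sum_j\zeta_jk_j\,(q+b_j)=v .\tag{EC.1}$$

*These maps, and the functions $k_j\in H(\mathcal U)$, are holomorphic in $r$ and have norm at most $C$.*

*Proof.* First take $r=x$. Let $\ell$ be the number of nonzero coordinates of $\zeta$. The function $m=\sum_j\zeta_jk_j$ has at most $\ell-1$ zeros in $I$, with multiplicity. Choose $\mathcal U$ so thin that the $k_j$ are holomorphic near its closure and $m$ has no other zeros in that closure.

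Given $v$, we seek $b$, supported where $\zeta_j\ne0$, such that $\sum_j\zeta_jb_jk_j$ matches $v$ at the zeros of $m$, with multiplicity. Require this combination also to vanish at enough further points of $I$ to make $\ell$ conditions in all. By Assumption 2, the homogeneous system has only the zero solution. Thus $b$ exists and is linear in $v$, and Cauchy's estimates give $|b|\le C\|v\|$.

The function

$$q=\Big(v-\sum_j\zeta_jb_jk_j\Big)\Big/m$$

is holomorphic on $\mathcal U$. Since $|m|$ is bounded below near $\partial\mathcal U$, the maximum principle gives $\|q\|\le C\|v\|$.

Write $\sigma(r,\zeta)(q,b)$ for the left side of (EC.1). We have constructed a bounded right inverse $J$ of $\sigma(x,\zeta)$. For $(r,\zeta')$ near $(x,\zeta)$, the operator $\sigma(r,\zeta')J$ is within $1/2$ of the identity. So $J(\sigma(r,\zeta')J)^{-1}$ is a bounded right inverse of $\sigma(r,\zeta')$, holomorphic in $r$. A finite cover of $K'$ times the unit sphere gives uniform constants. ∎

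Now fix $\mu,\mu',\phi$ as in Theorem 2, and put

$$\varepsilon=\int_\Omega|P_\mu-P_{\mu'}|+\delta(\mu),\qquad w=S^\phi_\mu-S^\phi_{\mu'} .$$

Shrink $\rho_0$ so that $Q(x,3\rho_0)\subset\Omega$ for all $x\in K'$.

**Lemma EC.4 (High Frequencies).** *In the setting of Lemma EC.3, there is $C_1\ge1$ with the following property. For each $x\in K'$ and $N\ge1$, there is a smooth $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le CN$, equal to one on $Q(x,\rho_0)$ and supported in $Q(x,2\rho_0)$, such that*

$$|\widehat{\chi w}(\omega)|\le C(C_1N/|\omega|)^N+C\varepsilon\qquad\text{for }|\omega|\ge2C_1N .$$

*Proof.* **Step 1: The cutoff.** Convolve the indicator of $Q(x,3\rho_0/2)$ with $N$ copies of a fixed smooth probability density, rescaled to have support in $Q(0,\rho_0/(2N))$. Placing each derivative on a different factor gives

$$|\partial^\beta\chi|\le(C_0N)^{|\beta|}\qquad(|\beta|\le N).$$

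We may take $C_0\ge2/\rho_0$.

**Step 2: An identity.** Write $\omega=\lambda\zeta$ with $|\zeta|=1$, and let $E=e^{-i\omega\cdot r}$. Define

$$\langle W(r),v\rangle=\mathbb E_\mu[v(\alpha)s(r)]-\mathbb E_{\mu'}[v(\alpha)s(r)],\qquad D=F^1_\mu-F^1_{\mu'} .$$

Then $|\langle W,v\rangle|\le C\|v\|$ and $\int_\Omega|D|\le C\varepsilon$.

Let $v(r)$ be smooth, $H(\mathcal U)$-valued, and supported in $Q(x,2\rho_0)$. Take $(q(r),b(r))$ from Lemma EC.3. Define $M_j(r)v=k_j(q+b_j)$ and $Rv=\sum_j\partial_j(M_jv)$. By (EC.1),

$$\sum_j\partial_j(E\,M_jv)=E(-i\lambda v+Rv).$$

Evaluate at a worker's index, multiply by $s$, and integrate by parts. Lemma EC.1(i) gives

$$\int sE(i\lambda v-Rv)=\int E\sum_j(q+b_j)(g_j-\bar\pi_j)=\int E\,b\cdot(g-\bar\pi).$$

The term in $q$ vanishes because $g$ and $\bar\pi$ both sum to one. Since $b$ does not depend on the worker, taking expectations yields

$$i\lambda\int E\langle W,v\rangle=\int E\langle W,Rv\rangle+\int E\,b\cdot D .\tag{EC.2}$$

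**Step 3: Iteration.** Let $v_m=R^m(\chi\phi)$. We claim that, for a suitable $C_1$,

$$\|\partial^\beta v_m\|\le(C_1N)^m(C_0N)^{|\beta|}\qquad(m+|\beta|\le N).$$

Step 1 covers $m=0$. Cauchy's estimates give $\|\partial^\nu M_j\|\le C\nu!\,\rho_0^{-|\nu|}$, and $\binom{\beta}{\nu}\nu!\le N^{|\nu|}$ when $|\beta|\le N$. If the claim holds for $m$, Leibniz's rule therefore gives

$$\|\partial^\beta(M_jv_m)\|\le C(C_1N)^m(C_0N)^{|\beta|}\sum_\nu(C_0\rho_0)^{-|\nu|}.$$

The sum is at most $2^d$. Replacing $\beta$ by $\beta+e_j$ and summing over $j$ proves the claim for $m+1$, provided $C_1\ge d\,2^dCC_0$.

Apply (EC.2) to $v_0,\dots,v_{N-1}$ in turn. This gives

$$|\widehat{\chi w}(\omega)|\le C(C_1N/\lambda)^N+\frac{C\varepsilon}\lambda\sum_{m<N}(C_1N/\lambda)^m ,$$

and the last sum is at most two. ∎

## EC.2. Proofs of Theorem 2, Theorem 1, and Corollary 1

**Proof of Theorem 2.** The left side of (2) is bounded, so we may assume that $\varepsilon$ is small. We use $\varepsilon$ only as an upper bound, so we may also assume $\varepsilon>0$. Choose a compact connected $K'\subset\Omega$ containing $K$ and the center $x_0$ of $B$.

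**Step 1: Doubling a cube.** We show that for a sufficiently small fixed $\rho\le\rho_0/2$ and all $x\in K'$,

$$\|w\|_{L^2(Q(x,2\rho))}\le C\eta^{1/(2d+4)},\qquad\text{where }\eta=\|w\|_{L^2(Q(x,\rho))}+\varepsilon .\tag{EC.3}$$

We may assume $\eta\le1$. Let $N\ge d$ and $\Lambda=100C_1N$. Let $w_N$ be the part of $\chi w$ with frequencies $|\omega|\le\Lambda$.

Apply Lemma EC.4 to frequencies between $\Lambda$ and $\Lambda'=\varepsilon^{-2/(d+2)}$. Above $\Lambda'$, use $\|\nabla(\chi w)\|_2\le CN$. Plancherel's theorem gives

$$\|\chi w-w_N\|_2^2\le C\big(N^d100^{-2N}+\varepsilon^2\Lambda'^{\,d}+N^2\Lambda'^{\,-2}\big).$$

Let $p$ be the Taylor polynomial of $w_N$ at $x$ of degree $N-1$. Since $|\widehat{\chi w}|\le C$, on $Q(x,2\rho)$ we have

$$|w_N-p|\le C\Lambda^d\frac{(2\sqrt d\,\rho\Lambda)^N}{N!}\le CN^d(200e\sqrt d\,C_1\rho)^N .$$

Choose $\rho$ so that the last base is at most $1/100$. Then

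$$\|w-p\|_{L^2(Q(x,2\rho))}\le CN^d\big(100^{-N}+\varepsilon^{2/(d+2)}\big).$$

The norm of $p$ on $Q(x,\rho)$ is at most $\eta$ plus this error. Lemma EC.2 and the bound $N^d12^N\le C20^N$ now give

$$\|w\|_{L^2(Q(x,2\rho))}\le C\,20^N\big(100^{-N}+\eta^{2/(d+2)}\big).$$

Take the least $N\ge d$ with $100^{-N}\le\eta^{2/(d+2)}$. Since $\log20/\log100<3/4$, inequality (EC.3) follows.

**Step 2: Rents.** Take $\rho$ small enough that $Q(x_0,\rho)\subset B$. Both $\delta(\mu)$ and $\delta(\mu')$ are at most $\varepsilon$, so Lemma EC.1(iii) gives $\int_B|w|\le C\varepsilon$. Because $w$ is bounded, $\|w\|_{L^2(Q(x_0,\rho))}\le C\sqrt\varepsilon$.

Every $x\in K'$ is joined to $x_0$ by a chain in $K'$ of uniformly bounded length, with steps at most $\rho$ in the sup norm. Along such a chain, $Q(x_{i+1},\rho)\subset Q(x_i,2\rho)$. Repeated use of (EC.3) therefore bounds $\|w\|_{L^2(Q(x,\rho))}$ by $C$ times a fixed positive power of $\varepsilon$.

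Since $w$ is bounded and Lipschitz, $|w(x)|^{d+2}\le C\|w\|^2_{L^2(Q(x,\rho))}$. Hence $\sup_K|w|\le C\varepsilon^{\theta_1}$ for some $\theta_1>0$.

**Step 3: Effects.** For $r\in K$ and small $h$, let

$$\phi_h(\alpha)=\frac{h\,\phi(\alpha)}{u_\alpha(r_j+h)-u_\alpha(r_j)} .$$

Because $u'_\alpha$ is bounded away from zero, these weights are holomorphic and uniformly bounded on one smaller neighborhood of $I$. Moreover,

$$\mathbb E_\mu[\phi(\alpha)(\gamma_j(r)-\bar\pi_j)]=\frac{S_\mu^{\phi_h}(r+he_j)-S_\mu^{\phi_h}(r)}h .\tag{EC.4}$$

Apply Step 2 with this neighborhood and a slightly larger compact set, and call the resulting exponent $\theta_2$. By Lemma EC.1(ii),

$$\int_K|F^\phi_\mu-F^\phi_{\mu'}|\le C(h+\varepsilon^{\theta_2}/h).$$

Set $h=\varepsilon^{\theta_2/2}$. ∎

**Proof of Theorem 1.** Suppose the responses agree. Theorem 2 gives $S^\phi_\mu=S^\phi_{\mu'}$ on $\Omega$ for every polynomial $\phi$. For each $r$, the finite signed measure $W(r)$ on $I$ thus has all moments equal to zero, so it vanishes. This proves condition 2, and condition 1 is immediate.

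Conversely, assume condition 2. Identity (EC.4) holds for bounded Borel weights. Letting $h\to0$ and using Lemma EC.1(ii) gives $F^\phi_\mu=F^\phi_{\mu'}$ almost everywhere. Taking $\phi=1$ and adding condition 1 gives $P_\mu=P_{\mu'}$. ∎

**Proof of Corollary 1.** Suppose the responses agree on $\Omega$, and let $\nu$ be the sum of the two distributions of $\alpha$. Disintegrate each population to write

$$S^\phi_\mu(r)-S^\phi_{\mu'}(r)=\int\phi(\alpha)w_\alpha(r)\,\nu(d\alpha).$$

Each $w_\alpha$ is continuous. It depends on $r$ only through $u_\alpha(r)$ modulo $\mathbb R\mathbf 1$, because $V(x+t\mathbf 1)=V(x)+t$ and $\bar\pi\cdot\mathbf 1=1$.

Apply Theorem 1 on a countable dense subset of $\Omega$. For $\nu$-almost every $\alpha$, this gives $w_\alpha=0$ on $\Omega$, and hence on $\Omega^*$.

The condition defining $\Omega^*$ is open in $(\alpha,r)$, and $I$ is compact, so $\Omega^*$ is open. Identity (EC.4) then gives the claims about $F^\phi$ and $P$.

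For the last statement, define $r'$ by

$$u_\alpha(r'_j)=u_\alpha(r_1)+u_\alpha(r_j+t)-u_\alpha(r_1+t).$$

Its payments increase strictly from $r'_1=r_1$, and concavity gives $r'_j\le r_j$. Thus $r'\in\Omega$. ∎

## EC.3. Proof of Theorem 3

Let $\Gamma_\mu=\mathbb E_\mu\gamma$, and let $Z(\mu)$ be the objective in (3) evaluated at $\Gamma_Q=\Gamma_\mu(x_Q)$.

**Step 1: Comparison with the true population.** The inequalities in (3) make the utility of fitted type $l$ at node $x$ equal to $U_{lx}/\nu_l$, up to a constant. If $\nu_l=0$, they force $U_{lx}$ to be constant in $x$. The optimal value is therefore $Z(\hat\mu_n)$.

Round each true worker's index to the grid, and let $V_l$ be the integral of $V$ over class $l$. This function is convex and nondecreasing, with $V_l(x+t\mathbf 1)=V_l(x)+\nu_lt$. Its values and subgradients at the points $u_{\alpha_l}(x)$ are thus feasible for (3). By Lemma EC.1(ii), rounding changes $\Gamma$ by at most $Ch$. Hence $Z(\hat\mu_n)\le Z(\mu)+Ch$.

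**Step 2: Sampling error.** Let $m_Q$ and $\hat m_Q$ be the probability and sample frequency of cell $Q$. There are at most $Ch^{-2d}$ cells, so

$$\sum_Q\sqrt{m_Q/n}\le C(nh^{2d})^{-1/2}=Ch .$$

This bounds $\mathbb E\sum_Q|\hat m_Q-m_Q|$ and the expected stochastic part of $Z(\mu)$. The bias in $Z(\mu)$ is at most $C\sum_Q\int_Q|\Gamma_\mu(x_Q)-P_\mu|\le Ch$, by Lemma EC.1(ii). Therefore

$$\mathbb E\sum_Q\hat m_Q|\Gamma_{\hat\mu_n}(x_Q)-\Gamma_\mu(x_Q)|\le\mathbb E[Z(\hat\mu_n)+Z(\mu)]\le Ch .$$

Since $\Gamma$ is bounded, replacing $\hat m_Q$ by $m_Q$ costs at most $Ch$. Apply the lower bound on the density, and Lemma EC.1(ii) to both populations. This gives $\mathbb E\int_\Omega|P_{\hat\mu_n}-P_\mu|\le Ch$. Theorem 2 and Jensen's inequality finish the proof. ∎

## EC.4. Proofs of Theorem 4, Proposition 1, and Theorem 5

**Proof of Theorem 4.** We construct oscillating responses in several risk classes that cancel to high order. Our workers use only $\ell$ outcomes, so the other payments are irrelevant and we may assume $\ell=d$. Constants in this proof may depend on an integer $N$.

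**Step 1: Workers.** Let $r^0=(t_1,\dots,t_d)$, and let $\sum_j\zeta_jk(\cdot,t_j)$ be the given combination. After division by $k(\cdot,t_1)$, changing $\zeta_1$ adds a constant. By Sard's theorem, a small change therefore makes all zeros simple while keeping the sign changes. Normalize $|\zeta|=1$.

The implicit function theorem gives $d$ distinct zeros $\alpha_i(\zeta')$ in the interior of $I$, smooth in $\zeta'$ near $\zeta$. With $\alpha=\alpha_i(\zeta')$, define

$$z_i(\zeta')=\big(\zeta'_jk(\alpha,t_j)\big)_{j},\qquad\psi_i(\zeta',x)=z_i(\zeta')\cdot\big(u_\alpha(r^0+x)-u_\alpha(r^0)\big).$$

Then $\mathbf 1\cdot z_i=0$. Also, $\psi_i=\zeta'\cdot x+x^\top G_i(\zeta',x)x$ for a smooth real matrix $G_i$.

Consider a worker with index $\alpha_i(\zeta')$ and two actions. Their distributions are $\mathbf 1/d$ and $\mathbf 1/d+\kappa z_i$, for a small fixed $\kappa>0$. Choose costs so that the utility advantage of the second action at $r^0+x$ is $\kappa(\psi_i-c)$.

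Let $\Omega$ be the ball of small radius $\rho$ about $r^0$, and $K$ the concentric closed ball of radius $\rho/2$. Let $B$ have center $r^0-\rho\zeta/2$ and radius $\rho/8$. If $|c|<\rho/8$ and $\zeta'$ is near $\zeta$, the worker takes the first action throughout $2B$. The worker's rent is then $\kappa(\psi_i-c)_+$.

**Step 2: A signed mixture.** Let $\tau>0$ be small and $\lambda=\tau^{-3}$. Put $\Phi(t)=\chi(t)e^{\mathrm i\lambda t}$, where $\mathrm i=\sqrt{-1}$ and $\chi\in C_c^\infty(-\rho/8,\rho/8)$ equals one near zero.

For $f_1,\dots,f_d\in C_c^\infty(\mathbb R^d)$, give the worker $(i,\zeta+\tau\eta,c)$ the weight $f_i(\eta)\Phi''(c)\,d\eta\,dc$. This complex measure has total mass zero and total variation $O(\tau^{-6})$. Integrating over $c$ shows that its response and weighted rent are

$$P(x)=\kappa\sum_i\int z_i\,\Phi'(\psi_i)f_i\,d\eta,\qquad S^\phi(x)=\kappa\sum_i\int\phi(\alpha_i)\Phi(\psi_i)f_i\,d\eta .$$

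Set $X=x/\tau^2$. The $\eta$-gradient of $\lambda\psi_i$ is $X+O(\rho|X|)$, and its higher $\eta$-derivatives are $O(|X|)$. For small $\rho$, repeated integration by parts gives $|P(x)|\le C_m\lambda|X|^{-m}$ for every $m$. Thus $P=O(\lambda\tau^{N/2})$ where $|X|\ge\tau^{-1/4}$.

Where $|X|\le\tau^{-1/4}$, the cutoff equals one near $\psi_i$, and

$$P(x)=\mathrm i\kappa\lambda e^{\mathrm i\lambda\zeta\cdot x}\sum_i\int e^{\mathrm i\eta\cdot X}\Big[z_i(\zeta+\tau\eta)\,e^{\mathrm i\tau X^\top G_i(\zeta+\tau\eta,\,\tau^2X)X}\Big]f_i(\eta)\,d\eta .$$

Expand the bracket in $\tau$ through order $N-1$. The remainder is $O(\tau^N(1+|X|)^{2N})=O(\tau^{N/2})$. The coefficients are polynomials in $(\eta,X)$ with values in $\mathbf 1^\perp$.

Integration by parts converts powers of $X$ into $\eta$-derivatives. Up to the remainder, the sum of integrals is therefore $\int e^{\mathrm i\eta\cdot X}\mathcal A_\tau f\,d\eta$. Here $\mathcal A_\tau$ is a differential operator with polynomial coefficients that maps $d$ scalar functions to one $\mathbf 1^\perp$-valued function. Its order plus the degree of its coefficients is at most some $M$ independent of $\tau$.

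**Step 3: Cancellation.** We use the dimension count familiar from the proof that the Weyl algebra is an Ore domain. Fix a nonzero $f_0\in C_c^\infty(\mathbb R^d)$, and let

$$\mathcal F_m=\operatorname{span}\{\eta^\beta\partial^\nu f_0:\ |\beta|+|\nu|\le m\}.$$

These dimensions grow at most polynomially in $m$. Hence some $m$ satisfies

$$(d-1)\dim\mathcal F_{m+M}<d\dim\mathcal F_m .$$

The operator $\mathcal A_\tau$ maps $\mathcal F_m^d$ into $\mathcal F_{m+M}\otimes\mathbf 1^\perp$, so it has a unit vector $f^\tau$ in its kernel. The estimates of Step 2 are uniform on this unit sphere. With $f=f^\tau$, they give $\sup_\Omega|P|\le C\lambda\tau^{N/2}$.

Along a sequence $\tau\to0$, the vectors $f^\tau$ converge to some $f\ne0$. Choose $i$ and a fixed $X$ with $\int e^{\mathrm i\eta\cdot X}f_i\ne0$. Let $\phi$ be the Lagrange polynomial equal to one at $\alpha_i(\zeta)$ and zero at the other $d-1$ chosen zeros. Then $|S^\phi(\tau^2X)|$ has a positive limit. Only $d$ polynomials can arise in this way, so one of them serves for arbitrarily large $N$.

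**Step 4: Populations.** Take the real or imaginary part of the measure, whichever retains the lower bound. Its positive and negative parts have equal mass. Multiply both by a small constant times $\tau^6$, and complete them to probability measures with the same one-action worker.

The resulting populations satisfy Assumption 3, and

$$\int_\Omega|P_\mu-P_{\mu'}|\le C\tau^{N/2},\qquad\sup_K|S^\phi_\mu-S^\phi_{\mu'}|\ge\tau^6/C .$$

Taking $N>12/\theta$ proves part 1.

For part 2, let $n$ be the integer part of a small constant times $\tau^{-N/2}$. The two sample distributions are then within $1/2$ in total variation. Under one of them, any estimator has expected error at least $\tau^6/C$, which is of order $n^{-12/N}$. ∎

**Proof of Proposition 1.** Each worker either idles, producing outcome 1 at no cost, or works, producing outcome $d$. Let $\Delta_m=r_d^m-r_1^m$, and consider increasing contracts.

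*Part 1.* Fix $r_1=t_0$ and take $t_1>t_0$. A worker with cost $u_\alpha(t_1)-u_\alpha(t_0)$ works exactly when $r_d>t_1$, apart from ties. This holds for every $\alpha$, so the same response can be attributed to any class.

*Part 2.* Take $u_\alpha(t)=t-\alpha t^2/2$, with $T=(0,1)$ and $I=[0,1/2]$. Let the cost be uniform on $[0,1]$ and independent of $\alpha$. Then

$$\mathbb E[\phi(\alpha)g_d]=\mathbb E[\phi(\alpha)(\Delta_1-\alpha\Delta_2/2)].$$

The observed response depends only on $\mathbb E\alpha$. For $\phi(\alpha)=\alpha$, the effect also depends on $\mathbb E\alpha^2$.

*Part 3.* On $T=(0,1)$, take utility $(a_1t+a_2t^2+a_3t^3)/a_1$ and cost $c/a_1$. Let $(a_1,a_2,a_3,c)$ range over a small box around $(1,-1/4,0,1/4)$. These utilities are increasing and concave and form a two-parameter family. A worker works when $a\cdot\Delta>c$, so nobody works at nearly constant contracts. Place $B$ there.

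As in linear random-coefficient models (Gaillac and Gautier 2021), an algebraic relation among the regressors obstructs identification. Here the relation is $4\Delta_1\Delta_3-3\Delta_2^2=\Delta_1^4$. It implies that the operator

$$\mathcal L=(4\partial_{a_1}\partial_{a_3}-3\partial_{a_2}^2)\,\partial_c^2-\partial_{a_1}^4$$

annihilates every locally integrable function of $a\cdot\Delta-c$, in the sense of distributions.

Perturb the uniform density on the box by $\pm\mathcal Lb$, where $b\ge0$ is a small nonzero smooth bump. Both perturbations are probability densities, and they give the same response at every contract.

Let $\Omega$ contain a contract with $r_1=0.1$ and $r_d=0.9$. There, everyone works and has rent $(a\cdot\Delta-c)/a_1$. The two average rents differ by

$$2\int b\,\mathcal L\Big[\frac{a\cdot\Delta-c}{a_1}\Big]=48\int b\,\frac{c-a_2\Delta_2-a_3\Delta_3}{a_1^5}>0 .\qquad∎$$

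**Proof of Theorem 5.** For each multi-index $\beta$, let $G_\beta=F_\mu^{\phi}-F_{\mu'}^{\phi}$ with $\phi(v)=v^\beta$. These functions are uniformly bounded, and $G_0=0$.

Write $\partial_{jm}$ for differentiation in $L_{jm}$. Since $g$ depends on $L$ only through $Lv$, and $v_M=1$, we have $\partial_{jm}g=v_m\partial_{jM}g$ in distributions. Therefore

$$\partial_{jm}G_\beta=\partial_{jM}G_{\beta+e_m}.\tag{EC.5}$$

**Step 1: Analyticity.** Mollification preserves these identities away from the boundary, so first suppose the $G_\beta$ are smooth.

Reading (EC.5) from right to left, any $|\beta|$ last-column derivatives of $G_\beta$ give a derivative of $G_0$, which is zero. Locally, $G_\beta$ is thus a polynomial of degree at most $|\beta|$ in the last column of $L$.

Reading from left to right, any derivative of $G_\beta$ of order $N$ equals a last-column derivative of order $N$ of some $G_{\beta'}$ with $|\beta'|=|\beta|+N$. Suppose a cube of half-side $\rho$ about the point lies in the domain. Lemma EC.2 and Cauchy's estimates bound the derivative by

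$$C\,12^{|\beta|+N}N!\,\rho^{-N}.$$

This bound is uniform in the mollification. Hence $G_\beta$ agrees almost everywhere with a real analytic function.

**Step 2: Vanishing.** For smooth convex $V$, we have $|\partial_{jm}g_i|\le\sum_l\partial_{lM}g_l$. The proof of Lemma EC.1(iii) therefore applies, with the divergence taken in the last column. It shows that $g=\bar\pi$ almost everywhere on $B$ and $s=0$ on $B$, for almost every worker in either population.

Thus $G_\beta$ vanishes on $B$, and by analyticity on all of $\Omega$. Moments determine finite signed measures on $[0,1]^M$, so the weighted effects agree for every bounded Borel $\phi$.

Finally, $\partial_{jm}s=v_m(g_j-\bar\pi_j)$. The difference of weighted rents therefore has zero gradient on the connected set $\Omega$. It vanishes on $B$, and so it vanishes everywhere. ∎
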